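# One Nat Is the Limit of Tightening Cross-Entropy by Truncation in Linear Recommenders

Claude

*Autonomous unpublished manuscript*

## Abstract

Cross-entropy upper-bounds the log-rank of the target item, and hence $-\log\mathrm{NDCG}$. Xu et al. observed that the bound gets tighter when items ranked below the target are dropped from the normalizing term. We determine how far this can go for linear scoring models trained by stochastic gradient descent (SGD).

With one free score per item and distinct item probabilities, any truncation rule that learns the optimal ranking has a long-run loss of at least the layered entropy. This exceeds the optimal log-rank by between $1-\mathrm{MRR}^*$ and $1$ nat, where $\mathrm{MRR}^*$ is the optimal mean reciprocal rank. Truncating at an exponentially distributed margin of mean $\Delta$ comes within $\log(1+\Delta)$ of this limit, and keeps the standard SGD ranking guarantee of the full softmax. No other independent, finite margin is consistent on all well-specified models. Finally, any truncation loses at most one nat of cross-entropy after monotone recalibration. For every $\eta>0$, the $\eta$-truncation of Xu et al. loses arbitrarily close to one nat on a well-specified two-dimensional model with a large item set.

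## 1 Introduction

Recommender systems are evaluated by ranking metrics but trained with surrogate losses, and the choice of loss can decide a comparison between models. Xu et al. [1] showed that small sequential recommenders outperform several LLM-based ones once both are trained with cross-entropy. Their explanation is that cross-entropy bounds the log-rank of the target, and so controls Normalized Discounted Cumulative Gain (NDCG) and Reciprocal Rank (RR).

They also proved that the bound holds when only the top $n$ items are kept in the normalizing term, provided that $n$ is at least the target's rank $r_+$. This led them to an $\eta$-truncated loss. In their experiments moderate truncation helps slightly, while the strongest truncation hurts. A follow-up [2] describes this as a trade-off between *tightness* and *coverage*. Neither work says how tight the bound can be made, or what tightening can cost.

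We answer both questions for linear scores trained by SGD on fresh samples:

- **A truncation that learns the ranking stays about one nat loose.** For free scores and distinct probabilities, its loss is at least the layered entropy, even if the rule is adaptive or randomized. On an explicit distribution, going $\delta$ nats below this limit costs $\Omega(\delta^5)$ in log-rank, for every number of items (Theorem 4.1).

- **An exponentially distributed margin approaches the limit.** On well-specified models with $N$ items, it reduces the worst-case gap from about $\log\log N$ to at most $1+\log(1+\Delta)$. SGD converges although the loss is discontinuous, and its ranking guarantee does not degrade as $\Delta\to0$. Among independent finite margins, only the exponential one is always consistent (Theorems 4.3 and 4.4).

- **The worst-case cost of $\eta$-truncation is exactly one nat for every $\eta>0$.** The cost is measured by cross-entropy after the best monotone recalibration. No truncation costs more, and one nat can be enough to lose almost all of NDCG@$k$ (Theorems 4.5 and 4.6).

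## 2 Related Work

**Cross-entropy and its tighter variants.** Bruch et al. [3] related cross-entropy to NDCG and RR, and Xu et al. [1, 2] extended the inequality to truncated normalizing terms. Turumtaev [4] truncates language-model logits at a fixed margin below the target and studies the effect empirically. Rankmax [5] and PSL [6] replace the exponential by other functions. Pu et al. [7] study the consistency of sparse softmax alternatives through their population minimizers. Our results concern the iterates of training, when the retained set moves with the scores and the target. We know of no earlier lower bound or convergence guarantee for these truncations.

**Entropy and log-rank.** The logarithmic gap between entropy and optimal log-rank is classical in one-to-one coding [8]. The layered entropy goes back to Shannon [9], who proved that it lower-bounds the entropy. Li [10] named and developed its discrete form, and characterized it through side information that leaves the ranking unchanged. That characterization is the static counterpart of Theorem 4.1. What we add is that SGD imposes the same constraint on every consistent truncation, and that a trainable loss approaches it.

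**Random thresholds.** Drawing a threshold below the current point is the idea of slice sampling [11]. Conditioning a likelihood on a random choice set is due to McFadden [12], and our update resembles contrastive divergence [13]. The SGD estimates that we use are standard [14, 15].

## 3 Preliminaries

There are $N\ge2$ items and finitely many queries, each of positive probability. Given a query $q$, the target $v_+$ is drawn from a distribution $p_q$ with positive entries. Scores are linear: $s_{qv}=\langle\theta,\phi_{qv}\rangle$ with $\theta\in\mathbb R^d$. Put $G=\max\|\phi_{qu}-\phi_{qv}\|$. We omit $q$ when it is fixed, write $\sigma$ for softmax and $H$ for entropy, and use natural logarithms.

A model is *well-specified* if some $\theta^*$ gives $p_q=\sigma(s_q)$ for all $q$. One example is the *free model*, which has a single query and $s=\theta\in\mathbb R^N$.

**Truncation.** Let $r(v)=|\{u:s_u\ge s_v\}|$ and $r_+=r(v_+)$. A *truncation rule* picks a threshold $\tau\le s_{v_+}$. It may use the query, the scores, the target, the past and fresh randomness. It retains $S=\{v:s_v\ge\tau\}$, of size $n$, and incurs the loss
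$$\ell=-s_{v_+}+\log\sum_{v\in S}e^{s_v}.$$
As shown in [1], $-\log\mathrm{NDCG}(r_+)\le\log r_+\le\ell$. Cross-entropy is the case $\tau=-\infty$, and $\eta$-truncation is the case $\tau=s_{v_+}-\eta|s_{v_+}|$.

**Training.** Let $\sigma_S$ be $\sigma(s)$ conditioned on $S$. SGD starts at $\theta_1=0$, draws a fresh example at each step, and differentiates with $S$ held fixed, as automatic differentiation does:
$$\theta_{t+1}=\theta_t-\gamma_tg_t,\qquad g_t=\sum_v\sigma_S(v)\phi_v-\phi_{v_+}.$$
The step sizes are positive and deterministic. We call them *standard* if $\sum\gamma_t=\infty$ and $\sum\gamma_t^2<\infty$. Write
$$\operatorname{Avg}_T[X_t]=\frac{\sum_{t\le T}\gamma_t\,\mathbb EX_t}{\sum_{t\le T}\gamma_t},\qquad \varepsilon_T(\theta)=\frac{\|\theta\|^2+G^2\sum_{t\le T}\gamma_t^2}{2\sum_{t\le T}\gamma_t}.$$
Standard steps give $\varepsilon_T\to0$. If $\|\theta\|\le B$, the constant step $B/(G\sqrt T)$ gives $\varepsilon_T\le BG/\sqrt T$.

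A step is *misranked* if $p_q(u)>p_q(v)$ but $s_{qu}\le s_{qv}$ for some $q,u,v$. Given standard steps, a rule is *consistent* on a model if $\operatorname{Avg}_T[\mathbf 1\{\text{step }t\text{ is misranked}\}]\to0$.

**Ranking quality.** For $p_1\ge\dots\ge p_N$, the optimal log-rank is $L^*(p)=\sum_vp_v\log v$, and $\mathrm{MRR}^*(p)=\sum_vp_v/v$. Define
$$\rho(\theta)=\mathbb E\log r_+-\mathbb E_qL^*(p_q),\qquad \mathcal E(\theta)=\mathbb E_q\mathrm{KL}(p_q\|\sigma(s_q)),\qquad D(\theta)=\mathbb E_q\min_w\mathrm{KL}(p_q\|w).$$
The minimum is over distributions *sorted like* $s_q$, meaning that $w_u\ge w_v$ whenever $s_{qu}\ge s_{qv}$. Thus $\rho$ is the excess log-rank and $\mathcal E$ is the excess cross-entropy. The quantity $D$ is what remains of $\mathcal E$ after the best monotone recalibration of each query. It depends only on the rankings, and it controls the metrics.

**Proposition 3.1.** *We have $\rho\le2D+\log4$. For every $k$ and every way of breaking ties, the expected NDCG@$k$ is within $\sqrt{2D}$ of its optimum.*

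Table 1 summarizes the results.

**Table 1.** Well-specified linear models with standard steps. The gap is the long-run loss minus $\mathbb E_qL^*(p_q)$, and $h_N=\sum_{k\le N}1/k$.

| Rule | Always consistent | Gap | Worst-case long-run $D$ |
|---|---|---|---|
| Cross-entropy | yes | up to $\log h_N$ | $0$ |
| Any rule | depends on the rule | $\ge1-\mathrm{MRR}^*$ under Theorem 4.1(a) | $\le1$ |
| $\eta$-truncation, $\eta>0$ | no | | exactly $1$ |
| Fixed margin, including $\eta=0$ | no | | $\le1$ |
| Exponential margin | yes | $\le1+\log(1+\Delta)$ | $0$ |

## 4 The Role of Truncation in Optimizing Ranking Capability

We first bound the achievable tightness, then give a loss that approaches it, and finally return to $\eta$-truncation. All proofs are in Appendix A.

### 4.1 A Lower Bound on Tightness

Let $c(k)=k\log k-(k-1)\log(k-1)$, with $c(1)=0$. For $p_1\ge\dots\ge p_N$, the *layered entropy* is $\Lambda(p)=\sum_vp_vc(v)$. Since $1-1/k\le c(k)-\log k\le1$,
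$$1-\mathrm{MRR}^*(p)\le\Lambda(p)-L^*(p)\le1.\tag{1}$$

**Theorem 4.1.** *Train the free model with $p_1>\dots>p_N>0$, using standard steps and any truncation rule.*

*(a) If the rule is consistent on this model, then*
$$\liminf_T\operatorname{Avg}_T[\ell_t]\ge\Lambda(p)\qquad\text{and}\qquad\liminf_T\operatorname{Avg}_T[\log n_t]\ge\Lambda(p).$$

*(b) Let $p_v\propto N+1-v$ and $\bar\rho=\limsup_T\operatorname{Avg}_T[\rho(\theta_t)]$. Whether or not the rule is consistent, both lower limits are at least $\Lambda(p)-152\,\bar\rho^{1/5}$.*

There are two consequences.

1. The condition $n\ge r_+$ suffices to bound the metric, but learning needs more. A consistent rule must retain, in geometric mean, at least $e^{1-\mathrm{MRR}^*}$ times as many items as the target's rank. This puts a number on the coverage of [2].

2. The obstruction does not come from demanding an exact ranking. In (b), $\mathrm{MRR}^*\le2h_N/N$, so the gap in (1) tends to one nat. Undercutting $\Lambda(p)$ by $\delta$ forces $\bar\rho\ge(\delta/152)^5$ for every $N$. We have not optimized the constant or the exponent.

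**Corollary 4.2.** *The tightest truncation, $\eta=0$, is inconsistent on every free model with distinct probabilities.*

Indeed, this rule has $n=r_+$, so consistency would give $\operatorname{Avg}_T[\log n_t]\to L^*(p)<\Lambda(p)$. Xu et al. attribute the poor results near $\eta=0$ partly to over-fitting. The corollary shows a failure that persists with unlimited data.

### 4.2 Randomizing the Truncation Margin

Fix $\Delta>0$ and put $\beta=\Delta/(1+\Delta)$. The *exponential margin* draws a fresh $\xi\sim\mathrm{Exp}(1)$ at each step and uses
$$\ell_{\mathrm{Exp}}=-s_{v_+}+\log\sum_{s_v\ge s_{v_+}-\Delta\xi}e^{s_v}.$$
No correction is applied to the retained scores, so this loss bounds $\log r_+$ with probability one.

**Theorem 4.3.** *Train with the exponential margin.*

*(a) In any linear model, with step sizes $\beta\gamma_t$, every $\theta$ and $T$ satisfy*
$$\operatorname{Avg}_T[D(\theta_t)]\le\mathcal E(\theta)+\varepsilon_T(\theta).$$

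*(b) In a well-specified model with standard steps, $s_{qu}-s_{qv}\to\beta\log\frac{p_q(u)}{p_q(v)}$ almost surely, so the rule is consistent. Moreover,*
$$\lim_t\mathbb E\ell_t\le\mathbb E_q\Lambda(p_q)+\log(1+\Delta),\qquad\lim_{\Delta\to0}\lim_t\mathbb E\log n_t=\mathbb E_q\Lambda(p_q).$$

We make three observations.

1. Both bounds of Theorem 4.1(a) are sharp for every $p$ that it covers. By comparison, cross-entropy converges to $H(p)$. This exceeds $L^*(p)$ by at most $\log h_N$, with equality for $p_v\propto1/v$. For the 12,101 items of the Beauty dataset used in [1], the worst-case gap falls from 2.30 nats to below 1.10 at $\Delta=0.1$.

2. The right side of (a) is the usual SGD bound for the full softmax. It does not depend on $\Delta$, and it does not require a well-specified model.

3. The limit $\Delta\to0$ differs from $\eta=0$, because the scores shrink together with the margin. Among the retained items, conditioning on the threshold tilts the target distribution by $e^{-s_v/\Delta}$. A linear model absorbs this tilt by rescaling its scores, which leaves the ranking unchanged.

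No other margin distribution works.

**Theorem 4.4.** *Let $\tau=s_{v_+}-M$, where $M$ is drawn independently at each step from a fixed law on $[0,\infty)$. With standard steps, this rule is consistent on all well-specified linear models if and only if $M$ is exponential. Otherwise it fails on a model with two items, two parameters and at most three queries.*

In particular, every fixed margin, as used in [4], is inconsistent on some such model.

### 4.3 Revisiting the $\eta$-Truncated Loss

An inconsistent truncation may still rank reasonably well. The next result limits the damage independently of $N$.

**Theorem 4.5.** *For any truncation rule and any linear model, every $\theta$ and $T$ satisfy*
$$\operatorname{Avg}_T[D(\theta_t)]\le\mathcal E(\theta)+1+\varepsilon_T(\theta).$$

By Proposition 3.1, the long-run excess log-rank in a well-specified model is then at most $2+\log4$. The constant $1$ cannot be lowered for $\eta$-truncation, however large $\eta$ is.

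**Theorem 4.6.** *Fix $\eta>0$ and $\epsilon\in(0,1)$. For infinitely many $N$ there is a well-specified model with $d=2$ and three queries that has the following property. Run SGD on the $\eta$-truncated loss with standard steps, from any initial point. Almost surely, for all large $t$, all $k$ and every way of breaking ties,*
$$D(\theta_t)\ge1-\epsilon,\qquad\rho(\theta_t)\ge1-\epsilon,\qquad\mathrm{NDCG@}k\le kN^{\epsilon-1}.$$
*The optimal NDCG@$k$ of this model is at least $(1-\epsilon)/\log N$.*

In the example, truncation biases the gradient on a common query. A rare query holds the scale of the scores in place. The bias is then absorbed by a third query, whose most likely item ends up ranked last. The exponential margin learns the optimal ranking on the same model. The item set is extremely large, so the example fixes the worst-case constant but does not predict behavior on benchmarks.

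### 4.4 Computational Complexity

The exponential margin adds one random draw per example. Like $\eta$-truncation, a direct implementation scores all items in $O(Nd)$ time and then differentiates through the $n$ retained ones. We do not claim a speed-up over the full softmax.

## 5 Conclusion

For linear recommenders trained by SGD, truncation has two exact limits. With free scores and distinct probabilities, the layered entropy is the infimum of the long-run loss over consistent rules, and exponential margins approach it. Without consistency, truncation costs at most one nat of recalibrated cross-entropy, and this is sharp for every $\eta>0$. Our analysis does not cover deep encoders or repeated passes over a finite dataset, so it does not explain the small gain that [1] reports near $\eta=0.7$. The exponential margin remains to be tested in that setting.

## References

[1] C. Xu, Z. Zhu, J. Wang, J. Wang, W. Zhang. Understanding the role of cross-entropy loss in fairly evaluating large language model-based recommendation. arXiv:2402.06216, 2024.

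[2] C. Xu et al. Are LLM-based recommenders already the best? Simple scaled cross-entropy unleashes the potential of traditional sequential recommenders. arXiv:2408.14238, 2024.

[3] S. Bruch, X. Wang, M. Bendersky, M. Najork. An analysis of the softmax cross entropy loss for learning-to-rank with binary relevance. ICTIR, 2019.

[4] G. Turumtaev. Stop jostling: Adaptive negative sampling reduces the marginalization of low-resource language tokens by cross-entropy loss. LoResLM, 2025. arXiv:2601.22439.

[5] W. Kong, W. Krichene, N. Mayoraz, S. Rendle, L. Zhang. Rankmax: An adaptive projection alternative to the softmax function. NeurIPS, 2020.

[6] W. Yang et al. PSL: Rethinking and improving softmax loss from pairwise perspective for recommendation. NeurIPS, 2024.

[7] Y. Pu, D. Lian, E. Chen. Is softmax loss all you need? A principled analysis of softmax-family loss. arXiv:2601.22745, 2026.

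[8] N. Alon, A. Orlitsky. A lower bound on the expected length of one-to-one codes. IEEE Transactions on Information Theory, 1994.

[9] C. E. Shannon. Prediction and entropy of printed English. Bell System Technical Journal, 1951.

[10] C. T. Li. Discrete layered entropy, conditional compression and a tighter strong functional representation lemma. arXiv:2501.13736, 2025.

[11] R. M. Neal. Slice sampling. Annals of Statistics, 2003.

[12] D. McFadden. Modelling the choice of residential location. In *Spatial Interaction Theory and Planning Models*, 1978.

[13] G. E. Hinton. Training products of experts by minimizing contrastive divergence. Neural Computation, 2002.

[14] M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.

[15] H. Robbins, D. Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In *Optimizing Methods in Statistics*, 1971.

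## Appendix A: Proofs

Condition on the past and the query, and let $w=\mathbb E[\sigma_S]$, averaged over the target and the threshold. Every $\sigma_S$ is sorted like $s$, so $w$ is too. If $u$ is the score vector of a fixed parameter $\theta$, then
$$\mathbb E[\langle g_t,\theta_t-\theta\rangle\mid\text{past},q]=\langle w-p,\,s-u\rangle.\tag{2}$$

### A.1 Three Lemmas

**Lemma A.1** (standard [14, 15]).

*(a) For every $\theta$, $\operatorname{Avg}_T[\langle g_t,\theta_t-\theta\rangle]\le\varepsilon_T(\theta)$.*

*(b) Let the steps be standard and the initial point arbitrary. Suppose that $\mathbb E[\langle g_t,\theta_t-\theta^\circ\rangle\mid\text{past}]=\Psi(\theta_t)$. Suppose also that, on a subspace containing $\theta^\circ$ and the iterates, $\Psi$ is nonnegative and is bounded away from zero on compact sets that avoid $\theta^\circ$. Then $\theta_t\to\theta^\circ$ almost surely, and $\sup_t\mathbb E\|\theta_t\|^2<\infty$.*

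*Proof.* Since $\|g_t\|\le G$,
$$\|\theta_{t+1}-\theta\|^2\le\|\theta_t-\theta\|^2-2\gamma_t\langle g_t,\theta_t-\theta\rangle+\gamma_t^2G^2.$$
Summing gives (a). In (b), $\|\theta_t-\theta^\circ\|^2+G^2\sum_{i\ge t}\gamma_i^2$ is a nonnegative supermartingale. So it has bounded mean, and $\|\theta_t-\theta^\circ\|$ converges almost surely. Summing also gives $\sum\gamma_t\Psi(\theta_t)<\infty$ almost surely. If the limiting distance were positive, $\Psi(\theta_t)$ would eventually be bounded away from zero, contradicting $\sum\gamma_t=\infty$. ∎

**Lemma A.2.** *For any truncation rule and any score vectors $s,u$,*
$$\langle w-p,\,s-u\rangle\ge\mathrm{KL}(p\|w)-\mathrm{KL}(p\|\sigma(u))-1.$$

*Proof.* Number the items by decreasing score, so that $S=\{1,\dots,n\}$ and $v_+\le n$. Put
$$Z_k=\sum_{v\le k}e^{s_v},\qquad\lambda_v=\sum_{k\ge v}\frac{\mathbb P(n=k)}{Z_k},\qquad\lambda_{N+1}=0.$$
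Then $w_v=e^{s_v}\lambda_v$ and $\mathbb P(n=k)=Z_k(\lambda_k-\lambda_{k+1})$. The sequence $\lambda$ is nonincreasing, and $\lambda_N>0$ because the last item can be the target. Hence
$$\langle p,\log\lambda\rangle\ge\mathbb E\log\lambda_n=\sum_kZ_k(\lambda_k-\lambda_{k+1})\log\lambda_k.$$
Summation by parts, with $0\log0=0$, gives
$$\langle w,\log\lambda\rangle=\sum_kZ_k(\lambda_k\log\lambda_k-\lambda_{k+1}\log\lambda_{k+1}).$$
Subtracting and using $\log x\le x-1$,
$$\langle w-p,\log\lambda\rangle\le\sum_{k<N}Z_k\lambda_{k+1}\log\frac{\lambda_k}{\lambda_{k+1}}\le\sum_{k<N}Z_k(\lambda_k-\lambda_{k+1})\le1.$$
Let $m=\sigma(u)$. Up to a constant vector, $s-u=\log w-\log m-\log\lambda$. Therefore
$$\langle w-p,s-u\rangle\ge\mathrm{KL}(w\|m)+\mathrm{KL}(p\|w)-\mathrm{KL}(p\|m)-1.\qquad∎$$

**Lemma A.3.** *Consider the exponential margin, and let $m=\sigma(u)$. Let $p^\tau$ and $m^\tau$ be the distributions on $S$ proportional to $p_ve^{-s_v/\Delta}$ and $m_ve^{-s_v/\Delta}$. Then*
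$$\frac1\beta\langle w-p,\,s-\beta u\rangle=\mathbb E_\tau\big[\mathrm{KL}(\sigma_S\|m^\tau)+\mathrm{KL}(p^\tau\|\sigma_S)-\mathrm{KL}(p^\tau\|m^\tau)\big]\ge\mathrm{KL}(p\|w)-\mathrm{KL}(p\|m).$$

*Proof.* Given $v_+=v$, the threshold has density $\Delta^{-1}e^{(\tau-s_v)/\Delta}\mathbf 1\{\tau\le s_v\}$. So $p^\tau$ and $m^\tau$ are the posteriors of the target under the priors $p$ and $m$. In particular, $\mathbb E_\tau p^\tau=p$.

Since $1+1/\Delta=1/\beta$, on $S$ we have $\log\sigma_S-\log m^\tau=s/\beta-u$ up to a constant. The left side therefore equals
$$\mathbb E_\tau\langle\sigma_S-p^\tau,\ \log\sigma_S-\log m^\tau\rangle,$$
which expands to the stated identity.

The first divergence is nonnegative. Joint convexity gives $\mathbb E_\tau\mathrm{KL}(p^\tau\|\sigma_S)\ge\mathrm{KL}(p\|w)$. The chain rule for the two joint laws of $(v_+,\tau)$ gives $\mathbb E_\tau\mathrm{KL}(p^\tau\|m^\tau)\le\mathrm{KL}(p\|m)$. ∎

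### A.2 Proof of Proposition 3.1

Fix a query, number the items by decreasing probability, and let $w$ be any distribution sorted like $s$. It is a mixture of uniform distributions on sets of the form $\{v:s_v\ge\tau\}$. On such a set of size $k$ every rank is at most $k$. So the mean of $\sqrt{r(v)/v}$ over the set is at most $k^{-1/2}\sum_{i\le k}i^{-1/2}\le2$. By Jensen's inequality,
$$\frac12\sum_vp_v\log\frac{r(v)}v\le\mathrm{KL}(p\|w)+\log\sum_vw_v\sqrt{r(v)/v}\le\mathrm{KL}(p\|w)+\log2.$$

Next let $a,a^*\in[0,1]^N$ be the NDCG@$k$ rewards of the items under the learned and optimal rankings. The learned ranking is optimal for $w$. By Pinsker's inequality,
$$\langle p,a^*-a\rangle\le\langle p-w,a^*-a\rangle\le\|p-w\|_1\le\sqrt{2\,\mathrm{KL}(p\|w)}.$$
Minimize over $w$ and average over queries, using concavity of the square root. ∎

### A.3 Proof of Theorem 4.1

Write $s_t=\theta_t$. Here $g_t=\sigma_{S_t}-e_{v_+}$, so $\|g_t\|^2\le2$ and the scores always sum to zero. Direct calculation gives
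$$\ell_t=H(\sigma_{S_t})+\langle g_t,s_t\rangle,\qquad\log n_t\ge H(\sigma_{S_t}).\tag{3}$$

**Step 1: the scores are bounded in mean square.** The top item is always retained, so $\ell\ge\max s-s_{v_+}$. By (3),
$$\langle w-p,s\rangle\ge p_N(\max s-\min s)-\log N\ge p_N\|s\|/\sqrt N-\log N.$$
This is nonnegative when $\|s\|\ge C:=\sqrt N\log N/p_N$.

Let $V(s)=(\|s\|-C)_+^2$. Its gradient is 2-Lipschitz, is a nonnegative multiple of $s$, and vanishes for $\|s\|\le C$. Hence $\mathbb EV(s_{t+1})\le\mathbb EV(s_t)+2\gamma_t^2$, and $\sup_t\mathbb E\|s_t\|^2<\infty$. Telescoping $s_t$ and $\|s_t\|^2$ now gives
$$\operatorname{Avg}_T[w_t]\to p,\qquad\operatorname{Avg}_T[\langle g_t,s_t\rangle]\to0.\tag{4}$$

**Step 2: the entropy bound.** Let $j_t(v)$ be the position of $v$ in decreasing order of $s_t$, with ties broken by index. The distribution $\sigma_{S_t}$ is a mixture of uniform distributions on initial segments of this order. Since $c(1)+\dots+c(k)=k\log k$, concavity of entropy gives Shannon's inequality [9]:
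$$H(\sigma_{S_t})\ge\sum_v\sigma_{S_t}(v)\,c(j_t(v)).$$
Put $U_t=\sum_vw_t(v)\,[c(v)-c(j_t(v))]$. By (3) and (4),
$$\min\{\operatorname{Avg}_T[\ell_t],\ \operatorname{Avg}_T[\log n_t]\}\ge\Lambda(p)-\operatorname{Avg}_T[U_t]-o(1).\tag{5}$$
We always have $U_t\le c(N)$, and $U_t=0$ unless step $t$ is misranked. This proves (a).

**Step 3: the softmax does not concentrate.** For $a>0$, let $V_a(s)=a^{-1}\log\sum_ve^{as_v}$. Its gradient $\sigma(as)$ is $a$-Lipschitz, and $V_a(s_t)\ge\max s_t\ge0$. Thus
$$\mathbb EV_a(s_{t+1})\le\mathbb EV_a(s_t)-\gamma_t\,\mathbb E\langle w_t-p,\sigma(as_t)\rangle+a\gamma_t^2.$$
Summing gives $\limsup_T\operatorname{Avg}_T[\langle w_t,\sigma(as_t)\rangle]\le p_1$.

Conditioning on $S$ cannot lower the mean of an increasing function of the score, so $\langle w,\sigma(as)\rangle\ge\langle\sigma(s),\sigma(as)\rangle$. Also,
$$\langle\sigma(as),s\rangle=V_a(s)-H(\sigma(as))/a\ge\max s-(\log N)/a.$$
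By Jensen's inequality, $\langle\sigma(s),\sigma(as)\rangle\ge N^{-1/a}\max_v\sigma(s)_v$. Put $A_t=N\max_v\sigma(s_t)_v$. Letting $a\to\infty$, we obtain
$$\limsup_T\operatorname{Avg}_T[A_t]\le Np_1.\tag{6}$$

**Step 4: proof of (b).** Now $p_v=\frac{2(N+1-v)}{N(N+1)}\le\frac2N$. We drop the index $t$. The set $S$ has softmax mass at least $n/N\ge j(v_+)/N$. Hence
$$\sigma_S(v)\le\min\Big\{\frac1{j(v)},\frac A{j(v_+)}\Big\}\le j(v)^{-1/5}A^{4/5}j(v_+)^{-4/5}.$$
The conditional mean of $j(v_+)^{-4/5}$ is at most $\frac2N\sum_{k\le N}k^{-4/5}\le10N^{-4/5}$. So
$$w_v\le10(A/N)^{4/5}j(v)^{-1/5}.$$

For $x\in(j(v)-1,j(v)]$, define $f(x)=|v-j(v)|$. We have $c(k)=\int_{k-1}^k(1+\log x)\,dx$ and $\log(1+z)\le\frac52z^{2/5}$ for $z\ge0$. Therefore
$$c(v)-c(j(v))\le\frac52\int_{j(v)-1}^{j(v)}\big(f(x)/x\big)^{2/5}dx.$$
Let $Q=N^{-3}\sum_v(v-j(v))^2$. Hölder's inequality and $\int_0^Nx^{-3/4}dx=4N^{1/4}$ give
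$$U\le25(A/N)^{4/5}\int_0^Nf(x)^{2/5}x^{-3/5}dx\le25(4A)^{4/5}Q^{1/5}.$$

The function $\log k-k/N$ is nondecreasing on $[1,N]$, and $r(v)\ge j(v)$. By the rearrangement inequality,
$$\rho\ge\frac1N\sum_vp_v(j(v)-v)=\frac{\sum_v(v-j(v))^2}{N^2(N+1)}\ge\frac Q2.$$
Apply Hölder's inequality to $\operatorname{Avg}_T$ and use (6):
$$\limsup_T\operatorname{Avg}_T[U_t]\le25\cdot8^{4/5}(2\bar\rho)^{1/5}\le152\,\bar\rho^{1/5}.$$
Together with (5), this proves (b). ∎

### A.4 Proof of Theorems 4.3 and 4.5

**The finite-time bounds.** Since $w$ is sorted like $s$, we have $D(\theta_t)\le\mathbb E_q\mathrm{KL}(p\|w)$. Theorem 4.5 follows from (2) and Lemmas A.1(a) and A.2.

For Theorem 4.3(a), apply Lemma A.1(a) with steps $\beta\gamma_t$ and comparator $\beta\theta$. Its right side becomes $\beta\varepsilon_T(\theta)$, and Lemma A.3 gives the claim.

**Convergence.** The iterates lie in the span $W$ of the differences $\phi_{qu}-\phi_{qv}$. Projecting $\theta^*$ onto $W$ does not change any softmax, so assume $\theta^*\in W$. Take $\theta^\circ=\beta\theta^*$, and let $u$ be the scores of $\theta^*$.

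In Lemma A.3 we then have $m=p$, and the negative term vanishes. With probability at least $e^{-(\max s-\min s)/\Delta}$ all items are retained, in which case $m^\tau=\sigma(u-s/\Delta)$. Hence
$$\Psi(\theta)\ge\beta\,\mathbb E_q\Big[e^{-(\max s-\min s)/\Delta}\,\mathrm{KL}\big(\sigma(s)\,\|\,\sigma(u-s/\Delta)\big)\Big].$$
The right side is continuous. It vanishes only if $s-\beta u$ is constant for every query, which on $W$ means $\theta=\theta^\circ$. Lemma A.1(b) gives $\theta_t\to\beta\theta^*$ almost surely.

**The limiting loss.** The margin has a density, so the conditional means of $\ell$ and $\log n$ are continuous in $\theta$. Both lie between $0$ and $\log N+G\|\theta\|$. The second-moment bound in Lemma A.1(b) lets us pass to the limit in expectation. The rule is invariant under shifts of the scores, so it remains to evaluate it at $s=\beta\log p$.

There $\sigma_S=p^\tau$, and the mean loss is the conditional entropy $H(v_+\mid\tau)$. The variable $\tau/\beta$ equals
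$$\tau_\Delta:=\log p_{v_+}-(1+\Delta)\xi.$$
We use this definition also for $\Delta=0$. Writing $\mathsf h$ for differential entropy, symmetry of mutual information gives
$$H(v_+\mid\tau_\Delta)=H(p)+1+\log(1+\Delta)-\mathsf h(\tau_\Delta).$$
The identity of Laplace transforms
$$\frac1{1+(1+\Delta)x}=\frac1{1+x}\Big(1-\beta+\frac\beta{1+(1+\Delta)x}\Big)$$
shows that $(1+\Delta)\xi$ is distributed as $\xi$ plus an independent variable. Hence $\mathsf h(\tau_\Delta)\ge\mathsf h(\tau_0)$, and
$$H(v_+\mid\tau_\Delta)\le H(v_+\mid\tau_0)+\log(1+\Delta).$$

Given $\tau_0$, the target is uniform on $\{v:\log p_v\ge\tau_0\}$. With $p$ sorted and $p_{N+1}=0$, this set has size $k$ with probability $k(p_k-p_{k+1})$. So
$$H(v_+\mid\tau_0)=\sum_k(p_k-p_{k+1})\,k\log k=\Lambda(p).$$
As $\Delta\to0$, the retained set converges almost surely to this set. Bounded convergence gives $\mathbb E\log n\to\Lambda(p)$. Averaging over queries completes the proof. ∎

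### A.5 Proof of Theorem 4.4

Sufficiency is Theorem 4.3(b). For necessity, let $\Gamma(y)=\mathbb P(M\ge y)$ and $\operatorname{sig}(y)=1/(1+e^{-y})$.

Consider a two-item query with $\log(p_1/p_2)=x>0$ and score difference $y=s_1-s_2$. The mean gradient in $y$ is
$$f_x(y)=p_2\Gamma(-y)\operatorname{sig}(y)-p_1\Gamma(y)\operatorname{sig}(-y).$$
Both signed terms are nondecreasing. The first is strictly increasing for $y\ge0$, and the second for $y\le0$. Also $f_x(0)<0$, and for $y>0$ the sign of $f_x(y)$ is that of $e^{y-x}-\Gamma(y)$. So $f_x$ is a subgradient of a strictly convex, coercive function $F_x$, whose minimizer $y(x)$ lies in $[0,x]$.

**Case 1: $y(x)/x$ is not constant.** Choose $x_1,x_2$ such that $\theta^*=(x_1,x_2)$ and $\theta^\circ=(y(x_1),y(x_2))$ are linearly independent. Choose $z$ with $x_3:=\langle z,\theta^*\rangle>0>\langle z,\theta^\circ\rangle$.

Take three two-item queries with feature differences $(1,0)$, $(0,1)$ and $z$, and with weights proportional to $1,1,\delta$. Generate their targets from $\theta^*$. Up to a positive factor, the mean gradient at $\theta=(a,b)$ is a subgradient of
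$$F(\theta)=F_{x_1}(a)+F_{x_2}(b)+\delta F_{x_3}(\langle z,\theta\rangle).$$
This function has a unique minimizer $\theta^\delta$. By the subgradient inequality and Lemma A.1(b), SGD converges to it almost surely. Since $F_{x_3}$ is bounded below, $\theta^\delta\to\theta^\circ$ as $\delta\to0$. For small $\delta$, the third query is therefore eventually always misranked.

**Case 2: $y(x)=0$ for all $x$.** For $y>0$ we get $\Gamma(y)<e^{y-x}$ for all $x$, so $M=0$ almost surely. Corollary 4.2 with $N=2$ shows inconsistency.

**Case 3: $y(x)=bx$ for a constant $b\in(0,1]$.** Fix $y>0$. We have $\Gamma(y)>e^{y-x}$ for $x>y/b$, and $\Gamma(y)<e^{y-x}$ for $0<x<y/b$. Thus $\Gamma(y)=e^{-y(1-b)/b}$. Since $M$ is finite, $b<1$, and $M$ is exponential. ∎

### A.6 Proof of Theorem 4.6

Write $\theta=(a,b)$. Targets are generated by $\theta^*=(1,1)$. We build the model so that SGD converges to $\theta^\circ=(1,0)$.

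**Step 1: constants.** For $L\ge2$, let $P_j=1/(jh_L)$ and
$$J=\sum_{j\le L}P_j\Big(\log j-\frac{\log j!}j\Big).$$
The bracket lies in $[0,1]$ and tends to $1$ as $j\to\infty$. Since $h_L\to\infty$, we have $J\to1$. Fix $L$ with $J\ge1-\epsilon/2$, and put $b_0=4(\log L+5)$.

Choose positive integers $m_1,\dots,m_L$ such that $X_j=\log m_j$ satisfy
$$X_1\ge4b_0\log L,\qquad X_{j+1}\ge8(1+\eta)X_j,\qquad R:=\sum_jP_j\Big(X_j-\frac1j\sum_{i\le j}X_i\Big)\ge b_0.$$
The last condition follows from the second once $X_1$ is large. Let $N$ be a multiple of $\sum_jm_j$. From now on, $o(1)$ refers to $N\to\infty$ with these constants fixed.

**Step 2: the first query.** Split the items into $L$ levels with sizes proportional to $m_j$. Level $j$ has feature $(-X_j,-\log j)$. Its softmax mass is $P_j$ at $\theta^*$ and $1/L$ at $\theta^\circ$.

On the box $\mathcal B=\{|a-1|\le\frac12,\ |b|\le b_0\}$, the score $s_j$ of level $j$ satisfies $X_j/4\le-s_j\le7X_j/4$. Hence
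$$s_{j+1}<(1+\eta)s_j=s_j-\eta|s_j|.$$
So throughout $\mathcal B$, a target in level $j$ retains exactly the levels $1,\dots,j$. There the mean gradient is the gradient of a smooth convex function. At $\theta^\circ$ it equals $(R,J)$.

**Step 3: two untruncated queries.** Given $z\in\mathbb R^2$, give a *head* set of items the feature $(1+1/\eta)z$ and all other items the feature $z/\eta$. The two scores differ by $|\langle\theta,z\rangle|$, which is at most $\eta|s_v|$ for every item $v$. So nothing is ever truncated.

Let $x(\theta)$ be the model's log-odds of the head, and let $P$ be the head's true probability. The mean gradient is the gradient of $f(x(\theta))$, where
$$f(x)=\log(1+e^x)-Px\ge\min\{P,1-P\}\,|x|.$$
Put $N_2=\lceil N^{1-\epsilon}\rceil$, $Y=\log\frac{N-N_2}{N_2}$ and $X=\log(N-1)$. Both $X$ and $Y$ tend to infinity. We use two queries of this kind:

| Query | Head size | $z$ | $x(\theta)$ | $P$ |
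|---|---|---|---|---|
| 2 | $N_2$ | $(Y,\log3)$ | $(a-1)Y+b\log3$ | $3/4$ |
| 3 | $1$ | $(-1,1+X)$ | $(b-1)X+b-a$ | $1/2$ |

**Step 4: weights.** Give the three queries probabilities proportional to $1,\pi_2,\pi_3$. Let $\delta=\frac12-(1+e^{1+X})^{-1}$, which tends to $\frac12$. The mean gradient vanishes at $\theta^\circ$ exactly when
$$(R,J)=\frac{\pi_2}4(Y,\log3)+\pi_3\delta\,(-1,1+X).$$
In the unknowns $\pi_2Y/4$ and $\pi_3\delta(1+X)$, the matrix of this system tends to the identity. For large $N$ it therefore has a positive solution with
$$\pi_2Y/4=R+o(1),\qquad\pi_3X/2=J+o(1).\tag{7}$$
We use these weights. Both tend to zero.

**Step 5: global convergence.** Let $\Psi(\theta)$ be the inner product of the mean gradient with $\theta-\theta^\circ$, multiplied by $1+\pi_2+\pi_3$.

On $\mathcal B$, the mean gradient is the gradient of a smooth convex function that is stationary at $\theta^\circ$. This function is strictly convex, because the two vectors $z$ are linearly independent. So $\Psi$ restricted to $\mathcal B$ is continuous, and it is positive except at $\theta^\circ$.

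For arbitrary $\theta$, apply Lemma A.2 to the first query, taking $u$ to be the scores of $\theta^\circ$. Here $\mathrm{KL}(p\|\sigma(u))=\sum_jP_j\log(LP_j)\le\log L$. So this query contributes at least $-\log L-1$ to $\Psi$.

By convexity, each other query contributes at least its weight times $f(x(\theta))-f(x(\theta^\circ))$. The values $f(x(\theta^\circ))$ are $\log2$ and $(1+X)/2+o(1)$. Using (7) and the lower bound on $f$,
$$\Psi(\theta)\ge R|a-1|+J|b-1|-J-\log L-1-o(1)\,(1+|a-1|+|b|),$$
where the $o(1)$ does not depend on $\theta$. Since $\frac12\le J\le1$, for large $N$ this gives
$$\Psi(\theta)\ge\frac R2|a-1|+\frac{|b|}4-\log L-4.$$
Outside $\mathcal B$ the right side is at least $1$, because $R\ge b_0$. By Lemma A.1(b), $\theta_t\to\theta^\circ$ almost surely, from any initial point.

**Step 6: the resulting ranking.** Near $\theta^\circ$, the head item of query 3 is ranked strictly last, although it has probability $\frac12$. By (7), this query has probability $(2J+o(1))/\log N$.

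Any distribution sorted like its scores gives the head item mass at most $1/N$. Merging the other items, its divergence from $p$ is at least $\frac12\log N-\log2$. The excess log-rank of the query is at least $\frac12\big(1-\frac1{N-1}\big)\log N$. The other queries contribute nonnegative amounts to $D$ and $\rho$. So both quantities are at least $J-o(1)\ge1-\epsilon$ for large $N$.

Apart from that one item, every item has probability at most $N^{\epsilon-1}$ in every query once $N$ is large. Hence NDCG@$k\le kN^{\epsilon-1}$ for $k<N$, and this bound is trivial for $k\ge N$. The optimal ranking puts the head item of query 3 first, which alone earns $(J+o(1))/\log N\ge(1-\epsilon)/\log N$. ∎
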